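# Probabilistic Black-Box Checking via Short Tests: The Exact Exponent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many short tests are needed to check a property of long, finite horizon on a stochastic black-box system. The system is a resettable Markov decision process (MDP) with at most $n$ hidden states and outputs on its transitions. We assume nothing about observability, state distinguishability or minimum probabilities. Tests are *short* if their length is capped by a constant $L\ge 2n$ or is geometric with stop probability $1/2$. Fix $n\ge2$ and alphabets with at least two inputs and six outputs. For a horizon $H\ge 8n$ and small $\varepsilon,\delta$, we prove that $\Theta(H^{4n-3}\varepsilon^{-2}\log(1/\delta))$ short tests are necessary and sufficient to find an $\varepsilon$-optimal strategy with confidence $1-\delta$. For deterministic MDPs, the exponent is exactly $2n-1$. Uniformly random inputs attain both bounds. We also prove a sharp quantitative form of the classical theorem that short experiments decide the equivalence of stochastic machines.

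## 1 Introduction

Embedded devices must operate for a long time, but they are usually tested in short runs separated by resets. Classical automata theory supports this practice. Two machines with $n$ and $m$ states are equivalent if they agree on all experiments of length $n+m-1$. This holds for deterministic machines [13] and for stochastic ones [4, 15]. For a stochastic device, however, testing establishes only approximate agreement. The classical theorem does not say how far an undetected difference can grow in a long run.

This gap matters for *black-box checking* [16], which learns a model from tests and then model checks it. Shijubo, Waga and Suenaga [18] extended the method to stochastic systems under the name *ProbBBC*. They assume a *deterministic* MDP, in which the observed trace determines the state. Their guarantee is convergence in the limit, without a rate. It rests on a random testing step whose stop probability their implementation gradually lowers. The following examples show what such a guarantee leaves open.

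**Example 1.1 (slow failures).** A message broker must survive a million requests, but the test bench resets it after a few dozen. Its internal state degrades slowly. How many tests are needed to estimate its worst-case crash probability?

**Example 1.2 (limited observation).** A log message that reports internal state changes is switched off, so the broker is no longer a deterministic MDP. How much more testing does it now need?

We answer both questions in the worst case. For fixed $n$ and alphabets, a horizon of $H$ costs on the order of $H^{2n-1}$ short tests with determinism and $H^{4n-3}$ without it.

The main difficulty is that states may be almost indistinguishable or almost unreachable. The transition probabilities then cannot be recovered at any uniform parametric rate, so we do not estimate them. We instead compare two norms on signed distributions over states, one measuring what short tests see and one controlling long runs. Large gaps between the two norms force the dynamics to be nearly triangular, and this limits the growth of errors.

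**Summary of the contributions.**

- We show that, for any two finite MDPs, raising the test length from $L\ge n+m-1$ to $H$ multiplies the best distinguishing advantage by at most $C(H/L)^{n+m-1}$. Here $C$ depends only on $n+m$ (Theorem 4.2).
- We show that random testing with a fixed stop probability learns every finite MDP at rate $N^{-1/2}$, simultaneously for all strategies and finite horizons. The algorithm needs no bound on the number of states (Theorem 4.1).
- We prove matching lower bounds for short tests, with and without determinism (Theorem 5.1).

**Outline.** Section 2 discusses related work and Section 3 fixes notation. Section 4 gives the algorithm and its analysis. Section 5 proves optimality, and Section 6 concludes.

## 2 Related Work

*Table 1. Guarantees for learning stochastic systems with hidden states.*

| | Systems | Further assumption | Guarantee |
|---|---|---|---|
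| **Ours** | any $n$-state MDP | none | $O(H^{4n-3}/\varepsilon^2)$ short tests |
| [18, 19] | deterministic | fair sampling | in the limit |
| [17] | deterministic | distinguishable, reachable states | polynomial in these parameters |
| [6, 12] | general hidden state | a singular value bounded below | polynomial in its inverse |
| [10, 11] | hidden context | context fixed during a run | exponent depends on the number of contexts |

Table 1 lists the closest guarantees. Without structural assumptions, exponentially many runs are needed when the number of states grows with the horizon [9]. For fixed $n$, searching a net of models gives $(H/\varepsilon)^{O(n^2|\Sigma^{\rm in}||\Sigma^{\rm out}|)}$ tests of length $H$. To our knowledge, no bound with an exponent linear in $n$ was known for arbitrary hidden dynamics, even with long tests.

Kwon et al. [10] bound long-horizon distances by low-order moments when a hidden context affects the rewards and never changes. The operators on the hidden context are then diagonal. Ours need not commute. For the powers of a single operator, inequalities like Theorem 4.2 belong to Turán's power-sum method [20].

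With one output letter, the first part of Lemma 4.5 is a uniform polynomial bound on matrix products, of the kind conjectured by Epperlein and Wirth [5]. We claim no priority for that special case. Rescaling diagonally and exploiting a gap between consecutive scales goes back to Bochi [2]. Lemma 4.7 adapts the equivalence argument of Hopcroft and Karp [7]. The instances in Section 5 are slowed-down versions of the standard extremal automata for Moore's bound.

## 3 Preliminaries

Vectors are rows, $|x|$ is the $\ell_1$ norm, and $\mathbf 1$ is the all-ones column.

### 3.1 Model of systems and specifications

**Definition 3.1 (MDP).** An MDP $\mathcal M$ consists of a finite state set $Q$, finite alphabets $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$, an initial distribution $\alpha$, and a transition function $\Delta:Q\times\Sigma^{\rm in}\to \mathit{Dist}(\Sigma^{\rm out}\times Q)$. It is *deterministic* if $\alpha$ is a point mass and, for all $q,a,b$, at most one $q'$ has $\Delta(q,a)(b,q')>0$.

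States are not observed. The state-labelled MDPs of [18] are a special case with the same states: each transition outputs the label of its target.

Let $M_{ab}(q,q')=\Delta(q,a)(b,q')$. A *trace* is a word $w$ over $\Sigma^{\rm in}\times\Sigma^{\rm out}$. We write $M_w$ for the corresponding matrix product and put $P_{\mathcal M}(w)=\alpha M_w\mathbf 1$.

**Definition 3.2 (Strategy).** A strategy $s$ maps traces to inputs. The set of traces of length $t$ whose inputs follow $s$ is $T_t(s)$. A randomized strategy is a mixture of strategies.

On $T_t(s)$, the function $P_{\mathcal M}$ is a probability distribution. A *property of horizon $H$* is a set of traces of length $H$, for example one given by a bounded LTL formula. Its *value* is its maximum probability over strategies. We use two distances:
$$D_t(\mathcal M,\mathcal M')=\max_s\ \tfrac12\!\!\sum_{w\in T_t(s)}\!\!|P_{\mathcal M}(w)-P_{\mathcal M'}(w)|,\qquad 
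\eta_t(\mathcal M,\mathcal M')=\max_{|w|\le t}\Big|\sqrt{P_{\mathcal M}(w)}-\sqrt{P_{\mathcal M'}(w)}\Big|.$$
Both are nondecreasing in $t$. Suppose $D_H\le\varepsilon/2$. Then, for every property of horizon $H$, the two values differ by at most $\varepsilon/2$, and an optimal strategy for $\mathcal M'$ is $\varepsilon$-optimal for $\mathcal M$.

### 3.2 Tests

A *test* resets the system and supplies at most $\ell$ inputs, possibly adaptively. The budget $\ell$ is drawn independently for each test from a fixed distribution. Tests are *short* if $\ell$ is a constant $L\ge2n$, or if $\Pr(\ell=t)=2^{-t-1}$ for $t\ge0$.

### 3.3 Standard facts

We use the chain rule and data processing for $\mathrm{KL}$, the bound $\mathrm{KL}\le\chi^2$, Pinsker's inequality $|P-P'|\le\sqrt{2\,\mathrm{KL}(P\|P')}$, and the following facts.

- **John [8].** For every norm $\|\cdot\|$ on $\mathbb R^d$ there is a Euclidean norm with $\|x\|_2\le\|x\|\le\sqrt d\,\|x\|_2$.
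- **Okamoto [14].** If $X$ is binomial with parameters $N,p$, then $\Pr(|\sqrt{X/N}-\sqrt p|>x)\le2e^{-Nx^2}$.
- **Bretagnolle–Huber [3].** If a procedure distinguishes $P$ from $P'$ with both error probabilities at most $\delta$, then $\mathrm{KL}(P\|P')\ge\ln\frac1{4\delta}$.

## 4 Probabilistic black-box checking with short tests

> **Short-test checking problem.**
> *Input:* A black-box MDP $\mathcal M$, a property of horizon $H$, and $\varepsilon,\delta>0$.
> *Problem:* Using short tests, return an estimate within $\varepsilon$ of the value and an $\varepsilon$-optimal strategy, with probability at least $1-\delta$.

### 4.1 Overview

Put $\kappa=2|\Sigma^{\rm in}||\Sigma^{\rm out}|$.

**Algorithm 1.** The parameters are $N$, $\delta$ and a cap $L\in\mathbb N\cup\{\infty\}$.

1. Repeat $N$ times: draw a length $t\ge 0$ with probability $2^{-t-1}$ and, if $t\le L$, run a test of $t$ uniformly random inputs.
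2. Let $X_w$ count the tests whose whole trace is $w$. Put $\hat P(w)=2(2|\Sigma^{\rm in}|)^{|w|}X_w/N$ and $\theta=\sqrt{2\lceil\ln(4/\delta)\rceil/N}$.
3. Call an MDP $\mathcal M'$ *consistent* if $\big|\sqrt{\hat P(w)}-\sqrt{P_{\mathcal M'}(w)}\big|\le\kappa^{|w|}\theta$ for all $|w|\le L$.
4. Return a consistent MDP $\hat{\mathcal M}$ with the fewest states. If none has at most $N$ states, return any MDP.

Long unobserved traces satisfy the condition in step 3 automatically. Only finitely many polynomial inequalities remain, so step 4 is effective by the decidability of real closed fields [1]. The value and the strategy are then computed on $\hat{\mathcal M}$. We count tests and make no claim about running time.

**Theorem 4.1 (Convergence rate).** *Let $\mathcal M$ have at most $n$ states, and let $L\ge2n$ and $0<\delta<1$. With probability at least $1-\delta$, for all $H\ge1$,*
$$D_H(\mathcal M,\hat{\mathcal M})\le C\,H^{2n-3/2}\sqrt{\ln(4/\delta)/N}.$$
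*If $\mathcal M$ is deterministic and step 4 searches only deterministic MDPs, the exponent improves to $n-1/2$. The constant $C$ depends only on $n$ and the alphabet sizes.*

The analysis rests on two extrapolation theorems. In both, $\mathcal M$ and $\mathcal M'$ share their alphabets and have $d\ge2$ states in total.

**Theorem 4.2 (Extrapolation in total variation).** *There is a constant $C_d$, depending only on $d$, such that for $H\ge L\ge d-1$,*
$$D_H(\mathcal M,\mathcal M')\le C_d\,(H/L)^{d-1}D_L(\mathcal M,\mathcal M').$$

**Theorem 4.3 (Extrapolation from sampling accuracy).** *There is a constant $C$, depending only on $d$ and the alphabet sizes, such that for $H\ge1$:*

*(a) $D_H(\mathcal M,\mathcal M')\le C\,H^{d-3/2}\,\eta_d(\mathcal M,\mathcal M')$.*

*(b) If both MDPs are deterministic, $D_H(\mathcal M,\mathcal M')\le C\,H^{(d-1)/2}\,\eta_d(\mathcal M,\mathcal M')$.*

### 4.2 Detail of the extrapolation

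#### 4.2.1 Comparison of two norms

For a family $B=(B_{ab})$ of real $d\times d$ matrices, let
$$G_t(B)=\max_{|x|=1}\ \max_s\sum_{w\in T_t(s)}|xB_w|.$$
By convexity, the maximum is attained at a coordinate vector. Hence $G_t(B)$ is monotone in the absolute values of the entries of the products $B_w$.

**Lemma 4.4.** *If $G_t(B)\le g$ for $0\le t\le H$ and $G_1(E)\le1/(2gH)$, then $G_t(B+E)\le2g$ for $0\le t\le H$.*

*Proof.* Expand according to the first occurrence of $E$:
$$(B+E)_w=B_w+\sum_{i=1}^tB_{w_1\cdots w_{i-1}}E_{w_i}(B+E)_{w_{i+1}\cdots w_t}.$$
The continuation of a strategy after a prefix is again a strategy. So we may sum over suffixes, then over the $i$th output, then over prefixes. By induction on $t$, this gives $G_t(B+E)\le g+t\cdot g\cdot G_1(E)\cdot2g\le2g$. ∎

**Lemma 4.5 (Two norms).** *Let $A$ be a family of real $d\times d$ matrices, $d\ge2$, and let $K,g,H\ge1$. Suppose that two norms satisfy*
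$$\sum_b\|xA_{ab}\|_{\rm S}\le K\|x\|_{\rm S},\qquad \sum_{w\in T_t(s)}\|xA_w\|_{\rm L}\le g\|x\|_{\rm L}$$
*for all $x,a,s$ and $t\le H$. Put $R=4d^2gKH$. Then for all $x$ and $s$,*
$$\sum_{w\in T_H(s)}\|xA_w\|_{\rm S}\le4d^2g\,R^{d-1}\|x\|_{\rm S}.$$
*If moreover $\|\cdot\|_{\rm S}\le c\|\cdot\|_{\rm L}$ everywhere and $\|\cdot\|_{\rm L}\le c'\|\cdot\|_{\rm S}$ on some two-dimensional subspace, then $R^{d-1}$ can be replaced by $d^2cc'R^{d-2}$.*

*Proof.* Apply John's theorem to both norms, diagonalize the two quadratic forms simultaneously, and compare $\ell_2$ with $\ell_1$. We obtain a basis and a matrix $Z=\mathrm{diag}(z_1,\dots,z_d)$, with $0<z_1\le\dots\le z_d$, such that
$$|x|\le\|x\|_{\rm S}\le d|x|,\qquad |xZ|\le\|x\|_{\rm L}\le d|xZ|.$$
We work in this basis. Then $G_1(A)\le dK$. The family $B=Z^{-1}AZ$ satisfies $G_t(B)\le dg$ for $t\le H$. Its $(i,j)$ entries are those of $A$ multiplied by $z_j/z_i$.

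*Making the family triangular.* Divide the indices into consecutive blocks by cutting wherever $z_{i+1}/z_i>R$. Write $B=U+E$, where $E$ consists of the entries $(i,j)$ with $j$ in an earlier block than $i$. Then $U$ is block upper triangular, and
$$G_1(E)\le dK/R=1/(4dgH).$$
Lemma 4.4 gives $G_t(U)\le2dg$ for $t\le H$.

*Shortening the gaps.* Define a diagonal matrix $Z'$ by $z'_1=1$ and $z'_{i+1}/z'_i=\min(R,z_{i+1}/z_i)$. Split $B'=Z'^{-1}AZ'$ as $U'+E'$, using the same blocks.

The ratios $\tau_i=z'_i/z_i$ are nonincreasing and constant on blocks. We have $(U'_w)_{ij}=(U_w)_{ij}\,\tau_j/\tau_i$. Since $U_w$ is block upper triangular, $\tau_j/\tau_i\le1$ at each of its nonzero entries. Thus $G_t(U')\le2dg$.

Every cut still has ratio $R$, so $G_1(E')\le1/(4dgH)$. A second application of Lemma 4.4 gives $G_H(B')\le4dg$. Therefore $G_H(A)\le4dg\,z'_d$, and
$$\sum_{w\in T_H(s)}\|xA_w\|_{\rm S}\le4d^2g\,z'_d\,\|x\|_{\rm S}.$$
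The first claim follows from $z'_d\le R^{d-1}$.

For the second claim, the first coordinate vector shows that $1\le cdz_1$. The two-dimensional subspace contains some $x\ne0$ with $x_1=0$, and this vector satisfies $z_2|x|\le\|x\|_{\rm L}\le c'd|x|$. Hence $z'_d\le(z_2/z_1)R^{d-2}\le d^2cc'R^{d-2}$. ∎

#### 4.2.2 Extrapolation in total variation

From now on, $A_{ab}=M_{ab}\oplus M'_{ab}$ and $x_0=(\alpha,-\alpha')$. Thus
$$x_0A_w\mathbf 1=P_{\mathcal M}(w)-P_{\mathcal M'}(w),\qquad \sum_b|xA_{ab}|\le|x|.$$
For a seminorm $\mu$ on $\mathbb R^d$, define
$$\mu_t(x)=\max_s\sum_{w\in T_t(s)}\mu(xA_w),\qquad F(x)=\sum_{t\ge0}\lambda^t\mu_t(x),\qquad\lambda=\tfrac12(4d^3)^{-d}.$$
The series converges because $\mu_t(x)$ is bounded in $t$.

**Lemma 4.6.** *For every seminorm $\mu$ and all $x$:*

1. $\sum_bF(xA_{ab})\le F(x)/\lambda$ *for every input $a$;*
2. $\mu_t(x)\le(4d^2)^d\,(t/\lambda)^{d-1}F(x)$ *for $t\ge1$;*
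3. $F(x)\le4\max_{t<d}\mu_t(x)$.

*Proof.* Part 1 follows from $\sum_b\mu_t(xA_{ab})\le\mu_{t+1}(x)$.

For part 2, apply Lemma 4.5 with horizon $t$, with $K=1/\lambda$ and $g=1$, and with the norms $\|x\|_{\rm S}=F(x)+\xi|x|$ and $\|x\|_{\rm L}=|x|$. Use $\mu\le F$ and let $\xi\downarrow0$.

For part 3, combine part 2 with $(d+j)^{d-1}\le d^{d-1}e^j$:
$$\sum_{t\ge d}\lambda^t\mu_t(x)\le(4d^2)^dd^{d-1}\frac{\lambda}{1-e\lambda}F(x)\le\tfrac12F(x).$$
Hence $F(x)\le2\sum_{t<d}\lambda^t\mu_t(x)\le4\max_{t<d}\mu_t(x)$. ∎

*Proof of Theorem 4.2.* Take $\mu(x)=|x\mathbf 1|$, so that $\mu_t(x_0)=2D_t$. Lemma 4.6 gives $D_t\le C'_d\,t^{d-1}D_{d-1}$, with $C'_d$ independent of the alphabets.

Put $k=\lfloor L/(d-1)\rfloor$ and regard $k$ steps as one step. The new inputs are the strategies for $k$ steps, the new outputs are output words of length $k$, and the states are unchanged. The new distance at time $t$ is the old $D_{kt}$. Therefore
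$$D_H\le C'_d\lceil H/k\rceil^{d-1}D_{k(d-1)}\le C'_d(4dH/L)^{d-1}D_L.\qquad∎$$

#### 4.2.3 Extrapolation from sampling accuracy

Theorem 4.2 loses a factor $H$ at each of $d-1$ gaps. One gap corresponds to collecting statistical evidence from the outputs. With a suitable seminorm, that gap costs only $\sqrt H$.

*Proof of Theorem 4.3(a).* Let $u=(1/d,\dots,1/d)$, and let $r_{ab}=uA_{ab}\mathbf 1$ be the average output law of the $d$ states. In every state, input $a$ yields output $b$ with probability at most $dr_{ab}$. Omitting terms with $r_{ab}=0$, put
$$\mu(x)=\max_a\Big(\sum_b\frac{(xA_{ab}\mathbf 1)^2}{r_{ab}}\Big)^{1/2},\qquad h=\max_q\mu(e_q-u),$$
where $e_q$ is the coordinate vector of state $q$. Thus $h^2$ is the largest $\chi^2$ divergence of a state's output law from the average, and $h^2\le d$. If $h=0$, the two MDPs are equivalent, so assume $h>0$.

Cauchy–Schwarz and the identity $x=(x\mathbf 1)u+\sum_qx_q(e_q-u)$ give
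$$|x\mathbf 1|\le\mu(x)\le|x\mathbf 1|+h|x|.\tag{1}$$

Let $\bar P$ be the trace law of the one-state MDP with output law $r$. Start the system in any state $q$. After any trace, its next-output law is a mixture of the laws of the states, so its $\chi^2$ divergence from $r$ is at most $h^2$. By the chain rule and Pinsker's inequality, its law on $T_t(s)$ is within $h\sqrt{2t}$ of $\bar P$ in $\ell_1$. By linearity,
$$\sum_{w\in T_t(s)}|xA_w\mathbf 1|\le|x\mathbf 1|+h\sqrt{2t}\,|x|.\tag{2}$$

For $0<\xi\le h$, define
$$\|x\|_{\rm S}=F(x)+\xi|x|,\qquad\|x\|_{\rm L}=|x\mathbf 1|+h\sqrt H\,|x|.$$
We check the hypotheses of Lemma 4.5.

- Lemma 4.6 gives $K=1/\lambda$, and (2) gives $g=3$.
- By (1) and (2), $\mu_t(x)\le(1+\sqrt{2t})\|x\|_{\rm L}$ for every $t$. Summing with $\lambda\le1/2$ gives $F\le5\|\cdot\|_{\rm L}$, so we may take $c=6$.
- Choose $v=e_q-u$ with $\mu(v)=h$, and let $x=\beta u+\beta'v$. Since $\sum_bvA_{ab}\mathbf 1=0$, we have $\mu(x)^2=\beta^2+\beta'^2h^2$. Also $|x|\le|\beta|+2|\beta'|$. Hence $\|x\|_{\rm L}\le4\sqrt{dH}\,\mu(x)$ on this plane, and we may take $c'=4\sqrt{dH}$.

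Apply the second part of Lemma 4.5 and let $\xi\downarrow0$. With (1) and Lemma 4.6(3), this gives
$$D_H\le C''_d\,H^{d-3/2}\max_{t<d}\mu_t(x_0),$$
where $C''_d$ depends only on $d$.

Finally, both $P_{\mathcal M}(wab)$ and $P_{\mathcal M'}(wab)$ are at most $dr_{ab}$. For $|w|<d$, factoring the difference of squares gives $(x_0A_{wab}\mathbf 1)^2\le4dr_{ab}\,\eta_d^2$. Therefore $\mu_t(x_0)\le2\sqrt d\,|\Sigma^{\rm out}|^{d}\eta_d$ for $t<d$. ∎

#### 4.2.4 Deterministic MDPs

Let both MDPs be deterministic, with initial states $q_0$ and $q'_0$. Let $Q$ be the disjoint union of their state sets. For a letter $e=(a,b)$, write $q\cdot e$ for the successor of $q$, with $q\cdot e=q$ if $e$ has probability zero.

A *guarded word* is a sequence $(Y_1,e_1)\cdots(Y_k,e_k)$ with $Y_i\subseteq Q$. It is *enabled* at $q$ if $q\cdot e_1\cdots e_{i-1}\in Y_i$ for every $i$. It *separates* if it is enabled at exactly one of $q_0$ and $q'_0$.

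**Lemma 4.7.** *Every separating guarded word has a separating subsequence of length at most $d-1$ whose proper prefixes are enabled at both initial states.*

*Proof.* Take a shortest separating subsequence, of length $k$. By minimality, its proper prefixes are enabled at both states. For $0\le i<k$, regard the pair of states reached after $i$ letters as an edge on $Q$.

If $k\ge d$, these edges contain a cycle. Then the endpoints of some edge $j$ are connected by earlier edges. The suffix after position $j$ is enabled at exactly one endpoint of edge $j$. It is therefore enabled at exactly one endpoint of some edge $i<j$. Deleting positions $i+1,\dots,j$ leaves a shorter separating subsequence, a contradiction. ∎

Let $u_q(w)$ be the square root of the probability of $w$ from state $q$. Put
$$\mathrm{gap}(q,q')=\max_e|u_q(e)-u_{q'}(e)|,\qquad \zeta(w)=(q_0\cdot w,\ q'_0\cdot w),\qquad \Gamma=2(d\sqrt H)^{d-1}\eta_d.$$

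**Lemma 4.8.** *Let $w=e_1\cdots e_k$ have successive transition probabilities $p_1,\dots,p_k$ in $\mathcal M$. Then*
$$\min\big(1,H\,\mathrm{gap}(\zeta(w))^2\big)\prod_{i=1}^k\min(1,Hp_i)\le\Gamma^2.$$

*Proof.* Put $c_i=\sqrt{p_i}$ for $i\le k$ and $c_{k+1}=\mathrm{gap}(\zeta(w))$. Let $e_{k+1}$ attain this gap. We may assume that all $c_i$ are positive.

For $i\le k$, let $I_i=[0,c_i]$. Let $I_{k+1}$ be the interval between the two values that define the gap. In each case, one endpoint is $u_q(e_i)$ for the state $q=q_0\cdot e_1\cdots e_{i-1}$. So at most $d-1$ of the numbers $u_q(e_i)$, $q\in Q$, lie in the interior of $I_i$. Some open subinterval of length $c_i/d$ contains none of them.

Let $Y_i$ be the set of states whose number lies on the same side of this subinterval as that of $q_0\cdot e_1\cdots e_{i-1}$. Then:

- the numbers of a state in $Y_i$ and a state outside $Y_i$ differ by at least $c_i/d$;
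- for $i\le k$, every $q\in Y_i$ has $u_q(e_i)\ge c_i/d$.

The guarded word $(Y_1,e_1)\cdots(Y_{k+1},e_{k+1})$ is enabled at $q_0$ but not at $q'_0$. Apply Lemma 4.7. Let $J$ be the set of retained positions, and let $ve$ be the trace they spell, with last letter $e$. Writing $f=u_{q_0}-u_{q'_0}$, we obtain
$$\prod_{i\in J}\frac{c_i}d\le u_{q_0}(v)\,\big|u_{q_0\cdot v}(e)-u_{q'_0\cdot v}(e)\big|=\big|f(ve)-f(v)\,u_{q'_0\cdot v}(e)\big|\le2\eta_d.$$
Since $|J|\le d-1$, it follows that $\prod_{i\le k+1}\min(1,\sqrt Hc_i)\le\prod_{i\in J}\sqrt Hc_i\le\Gamma$. ∎

*Proof of Theorem 4.3(b).* Implied constants here depend only on $d$ and the alphabets. Fix a strategy. Let $V(\zeta)$ be the probability, under $\mathcal M$, that the pair $\zeta$ is visited within $H$ steps.

Suppose $\zeta$ is visited. Follow backwards the transitions by which pairs were first entered. This yields a simple path of pairs from $(q_0,q'_0)$ to $\zeta$ whose transitions occur in the run in order. Given the past, a specified transition of probability $p_i$ occurs in the next $H$ steps with probability at most $\min(1,Hp_i)$. So a given path arises with probability at most $\prod_i\min(1,Hp_i)$. There are $O(1)$ simple paths, and Lemma 4.8 gives
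$$V(\zeta)\min\big(1,H\,\mathrm{gap}(\zeta)^2\big)=O(\Gamma^2).\tag{3}$$
By symmetry, (3) also holds under $\mathcal M'$.

Stop the run after $H$ steps, or earlier at the first pair with $H\,\mathrm{gap}(\zeta)^2>1$. By (3), an early stop has probability $O(\Gamma^2)$.

Consider the process whose next-output law is the average of the laws $p,p'$ of the two states in the current pair. We have
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum_b\frac{(p_b-p'_b)^2}{2(p_b+p'_b)}\le|\Sigma^{\rm out}|\,\mathrm{gap}(\zeta)^2.$$
Each pair is used at most $H$ times. By the chain rule and (3), the stopped trace law of each MDP has divergence $O(\Gamma^2)$ from that of the average process. Pinsker's inequality and the triangle inequality put the two stopped laws within $O(\Gamma)$ of each other.

Adding the probability of an early stop gives $D_H=O(\Gamma+\Gamma^2)$. Since $D_H\le1$, this is $O(\Gamma)$. ∎

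### 4.3 Convergence of Algorithm 1

*Proof of Theorem 4.1.* If $N<n$, the claim is trivial for $C\ge\sqrt n$. So assume $N\ge n$, and put $\Lambda=\lceil\ln(4/\delta)\rceil$.

For $|w|\le L$, the count $X_w$ is binomial with success probability $P_{\mathcal M}(w)/(2(2|\Sigma^{\rm in}|)^{|w|})$. By Okamoto's inequality, $\mathcal M$ violates the condition of step 3 at $w$ with probability at most
$$2\exp(-\kappa^{|w|}\Lambda)\le2e^{-\Lambda}\kappa^{-|w|}.$$
There are $(\kappa/2)^t$ traces of length $t$. Hence $\mathcal M$ is consistent except with probability $4e^{-\Lambda}\le\delta$.

When $\mathcal M$ is consistent, $\hat{\mathcal M}$ is consistent and has at most $n$ states. Thus $\eta_{2n}(\mathcal M,\hat{\mathcal M})\le2\kappa^{2n}\theta$. Apply Theorem 4.3 with $d\le2n$. ∎

## 5 Optimality

We address two research questions.

- **RQ1.** Can adaptive inputs or a better estimator improve on Algorithm 1 when tests are short?
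- **RQ2.** How much does limited observation cost?

**Theorem 5.1 (Lower bound).** *For each $n\ge2$ there is $c_n>0$ with the following property. Let $H\ge8n$, $0<\varepsilon\le c_n$ and $0<\delta<1/4$. Let there be at least two inputs and six outputs. Suppose that a procedure uses $N$ tests with length budget distributed as $\ell$. Suppose that, for every MDP with at most $n$ states and every property of horizon $H$, it returns an $\varepsilon$-optimal strategy with probability at least $1-\delta$. Then*
$$N\cdot\mathbb E[\ell^{\,k}]\ge c_n\,H^k\,\varepsilon^{-2}\ln\frac1{4\delta},\qquad k=4n-3.$$
*If the procedure need only succeed on deterministic MDPs, the bound holds with $k=2n-1$. Both bounds also hold for estimating the value within $\varepsilon$.*

### 5.1 Hard instances

Fix $\gamma\in(0,1]$. The systems $\mathcal M_0$ and $\mathcal M_1$ have states $0,\dots,n-1$ and start in state $0$. On the input *run*, they toss two independent coins.

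- A *goal* occurs with probability $(1+\gamma)/H$ in state $n-1$, and with probability $1/H$ elsewhere.
- A *tick* occurs with probability $1/H$. It moves state $q<n-1$ to $q+1$. In $\mathcal M_j$, it moves state $n-1$ to state $j$. Without a tick, the state is unchanged.

The *visible* version outputs both coins and is deterministic. The *hidden* version outputs only the goal coin.

Let $v_j$ be the probability of a goal within $H$ *run* steps of $\mathcal M_j$. Every other input, called *quit*, leaves the state unchanged. It outputs *win* with probability $\bar v=(v_0+v_1)/2$ and *lose* otherwise. The property is
$$\varphi=\mathit{win}\ \vee\ \big(\neg(\mathit{win}\vee\mathit{lose})\ \mathcal U_{[0,H)}\ \mathit{goal}\big).$$
That is, either the first output is *win*, or a goal occurs within $H$ steps and before any *quit*.

### 5.2 Long runs separate the instances

**Lemma 5.2.** *There is $c'_n>0$, depending only on $n$, such that $v_1-v_0\ge c'_n\gamma$.*

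*Proof.* The state sequence of $\mathcal M_0$ consists of independent geometric sojourns in $0,1,\dots,n-1,0,1,\dots$. Deleting every sojourn in state $0$ except the first gives the state sequence of $\mathcal M_1$. Let $W_j$ count how many of the first $H$ steps $\mathcal M_j$ takes from state $n-1$. Under this coupling, $W_1\ge W_0$.

Consider the event that each of the first $2n-2$ sojourns of $\mathcal M_1$ lasts at most $H/(4n)$ steps, while its next sojourn and the first deleted sojourn each last at least $H$ steps. Its probability is at least $(1-e^{-1/(8n)})^{2n-2}e^{-2}$. That next sojourn is in state $n-1$, so on this event $W_1-W_0\ge H/2$.

Put $y=1-\gamma/(H-1)$. Then $1-v_j=(1-1/H)^H\,\mathbb E[y^{W_j}]$. Since $H\ge16$, both $(1-1/H)^H$ and $y^H$ are at least $1/4$. The claim follows from
$$y^{W_0}-y^{W_1}\ge y^H\,\frac\gamma H\,(W_1-W_0).\qquad∎$$

### 5.3 Short tests reveal little

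**Lemma 5.3.** *Let $P_j$ be the output law of $\ell$ run steps of $\mathcal M_j$. Then $\mathrm{KL}(P_0\|P_1)$ is at most $2\gamma^2(\ell/H)^{2n-1}$ in the visible version and at most $128\gamma^2(\ell/H)^{4n-3}$ in the hidden version.*

*Proof.* The ticks have the same law in both systems. Given the ticks, the goal coins are independent, and their parameters agree in the two systems until $2n-2$ ticks have occurred. The probability $\pi$ of that many ticks in $\ell$ steps is at most $\min(1,(\ell/H)^{2n-2})$.

The two possible goal coins have $\chi^2$ divergence at most $2\gamma^2/H$ in either direction. So the visible version has $\mathrm{KL}\le2\pi\gamma^2\ell/H$. By data processing, this also proves the hidden bound when $\ell>H$.

Now take the hidden version with $\ell\le H$. Let $P_*$ be the law of $\ell$ independent coins with parameter $1/H$. Conditionally on any tick sequence, the output law is pointwise at least $y^HP_*\ge P_*/4$. Its $\chi^2$ divergence from $P_*$ is at most
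$$(1+2\gamma^2/H)^\ell-1\le8\gamma^2\ell/H.$$
Both bounds pass to mixtures.

Let $P'_j$ be the output law conditioned on at least $2n-2$ ticks. Then $P_0-P_1=\pi(P'_0-P'_1)$. Hence
$$\mathrm{KL}(P_0\|P_1)\le\sum\frac{(P_0-P_1)^2}{P_1}\le4\pi^2\sum\frac{(P'_0-P'_1)^2}{P_*}\le128\,\pi^2\gamma^2\,\frac\ell H.\qquad∎$$

*Proof of Theorem 5.1.* Take $\gamma=5\varepsilon/c'_n$, which is at most $1$ when $c_n\le c'_n/5$. The value of $\varphi$ is $\bar v$ in $\mathcal M_0$ and $v_1$ in $\mathcal M_1$. These differ by at least $5\varepsilon/2$, so an $\varepsilon$-accurate estimate identifies the system.

A strategy that begins with *quit* with probability $x$ achieves at most $x\bar v+(1-x)v_j$ in $\mathcal M_j$. To be $\varepsilon$-optimal, it needs $x\ge3/5$ in $\mathcal M_0$ and $x\le2/5$ in $\mathcal M_1$. So an $\varepsilon$-optimal strategy also identifies the system.

An adaptive test with budget $\ell$ can be simulated from $\ell$ *run* outputs and coins that do not depend on $j$. By Lemma 5.3, the two laws of the entire interaction have divergence at most $128\gamma^2N\,\mathbb E[\ell^k]/H^k$. Here we use the hidden version for $k=4n-3$ and the visible version for $k=2n-1$. The Bretagnolle–Huber inequality completes the proof. ∎

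**Remark 5.4.** For $\gamma=1$, these systems satisfy $D_H\ge c'_n$, $D_L\le(L/H)^{2n-1}$ and $D_{2n-2}=0$. Thus, for $d=2n$, neither the exponent nor the minimum test length in Theorem 4.2 can be lowered.

**Remark 5.5.** The exact exponents refer to outputs on transitions. For state-labelled MDPs, the upper bounds are unchanged, and the lower bounds for estimating the value hold with exponents $4n-O(1)$ and $2n-O(1)$. To see this, remove *quit* and make *goal* an absorbing state with its own label. In the hidden version, give all other states one label. In the deterministic version, take $n\ge4$ even, label the states by parity, and let the last tick lead to state $0$ or state $2$. The systems then first differ after $2n-3$ ticks. The proofs apply with that number in place of $2n-2$, deleting later sojourns in both $0$ and $1$.

### 5.4 Answers to the research questions

For short tests, $\mathbb E[\ell^k]$ is a constant, so Theorems 4.1 and 5.1 match in the range of Theorem 5.1 with $\delta\le1/8$.

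> **Answer to RQ1.** For fixed $n$, alphabets and length budget, no procedure using short tests improves on Algorithm 1 by more than a constant factor in the worst case.

> **Answer to RQ2.** Dropping determinism raises the worst-case number of short tests from order $H^{2n-1}$ to order $H^{4n-3}$. Hiding one output bit of a deterministic MDP already attains the larger exponent.

## 6 Conclusions and future work

We showed that short tests control the long-horizon behaviour of every finite MDP with hidden states, and we determined the exact exponent of the horizon in their cost. For bounded-horizon properties, probabilistic black-box checking therefore needs neither determinism nor a decreasing stop probability. Our constants are large, and we have not determined their optimal dependence on the number of states.

When the test length $L$ grows with $H$, Theorem 5.1 still requires order $(H/L)^{4n-3}$ tests. Whether a learner can approach this bound remains open. It would have to discover which long tests are informative, which is the role of the strategy-guided comparison in ProbBBC.
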